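# A SHARP COMMUNICATION THRESHOLD FOR QUANTIZED MODELS IN CONVEX DECENTRALIZED PERSONALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized decentralized learning methods end with all nodes agreeing on a low-precision model, and their guarantees contain an error floor. We ask how close any protocol can come to the *best* such model. We consider $N$ nodes with $\mu$-strongly convex losses on a bounded parameter range, Moreau-envelope personalization of strength $\lambda$, and unrestricted local computation. Fix these parameters and the number format, and let the dimension $n$ grow. We prove that there is a threshold for the worst-case excess loss per coordinate: above it $\mathcal O(n)$ bits suffice, and below it every randomized protocol needs $e^{\Omega(n)}$ bits. When $N\ge 1+\lambda/\mu$ and the quantization step is $\Delta$, the threshold is exactly
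$$\Big(1-\frac1N\Big)\frac{\lambda^2\Delta^2}{8(\lambda+\mu)}.$$
The same dichotomy holds for private convex losses joined by any coordinatewise Lipschitz coupling, and one deterministic protocol reaches every excess above the threshold. For uniform grids and large networks, we also find the leading constant of the communication exponent just below the threshold.

## 1 INTRODUCTION

Personalized federated learning with Moreau envelopes ties each local model to a shared reference model (T. Dinh et al., 2020). The recent method Q-pFedMe (Anonymous, 2027) runs this scheme on a directed network. Its nodes reach exact agreement on a fixed-point aggregate in every round, and its convergence bounds contain a floor governed by $n\Delta^2$. Similar floors appear in other work on quantized coordination (Bastianello et al., 2023; Wu et al., 2026) and on training with quantized weights (Li et al., 2017).

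These analyses compare a quantized model with the real-valued optimum. Against that benchmark a floor is automatic, because the optimum need not be representable. The comparison therefore does not tell us whether more coordination would produce a better model in the same format. For that question the benchmark must be the best representable model.

With unlimited communication the nodes can find this model. With little communication they can train in high precision and round at the end. We determine how much can be gained between these extremes. To our knowledge, no sharp threshold was previously known for this problem.

**Main Contributions.** All results are worst-case, assume a bounded parameter range, and charge only for communication.

- **A Linear-or-Exponential Dichotomy.** For private convex losses and any coordinatewise Lipschitz coupling $\Phi$, we define a dimension-free number $\Gamma(\Phi)$. For fixed $N$ and $\Phi$, any excess above $\Gamma(\Phi)$ costs $\mathcal O(n)$ bits, and any excess below it costs $e^{\Omega(n)}$ bits (Theorem 1). The lower bound places no restriction on the content of messages or the number of rounds.
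- **Algorithmic Design.** Algorithm 1 gives the upper bound for every coupling. It is deterministic, exchanges quantized local models, and uses a number of rounds independent of $n$.
- **The Exact Quantization Floor.** Let $U=\lambda^2\Delta^2/(8(\lambda+\mu))$. For Moreau-envelope personalization, the threshold always lies between $(1-1/N)U$ and $U$. It equals $(1-1/N)U$ if $N\ge1+\lambda/\mu$ or if the format has one bit (Theorem 2). Rounding the real optimum already guarantees $U$.
- **The Cost of Crossing the Floor.** On a fixed uniform grid, excess $(1-\gamma)U$ costs $\exp((1/8+o(1))\gamma^2n)$ bits when $\gamma\to0$, $N\gamma\to\infty$ and $\gamma^2n/\ln(nN)\to\infty$ (Theorem 3).

## 2 NOTATIONS AND PRELIMINARIES

Nodes are indexed by $i\in[N]$, with $N\ge2$, and coordinates by $j\in[n]$. We write $\operatorname{avg}$ for a uniform average and $\bar x=\operatorname{avg}_i x_i$. A matrix $\Theta$ of local models has rows $\theta_i\in\mathbb R^n$ and columns $\Theta_j\in\mathbb R^N$.

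**Network Notations.** We count bits in the blackboard model. Every message is visible to all nodes, and the transcript determines who speaks next. A protocol on a digraph becomes a blackboard protocol when its messages are made public, provided silence is not used as a free signal. Conversely, labeled nodes on a strongly connected digraph can simulate the blackboard by flooding. The overhead is polynomial in $N$, so our thresholds and exponents do not depend on the topology.

**Known Results.** We use the following facts.

**Fact 1** (Gronemeier, 2009; Jayram, 2009). *Node $i$ holds $A_i\subseteq[m]$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Deciding which, with probability $2/3$, requires $\Omega(m/N)$ bits in the public-coin blackboard model.*

**Fact 2** (Maurer, 2016). *Let $h:\mathbb R^N\to\mathbb R$ be 1-Lipschitz in the Euclidean norm, and let $\mathcal Y$ be a bounded set of $N\times n$ matrices. For independent uniform signs $\epsilon_j,\epsilon_{ij}$,*
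$$\mathbb E\sup_{Y\in\mathcal Y}\sum_j\epsilon_jh(Y_j)\le\sqrt2\,\mathbb E\sup_{Y\in\mathcal Y}\sum_{i,j}\epsilon_{ij}Y_{ij}.$$

**Fact 3** (Strassen, 1965). *If bounded real random variables satisfy $\mathbb Eh(Z')\le\mathbb Eh(Z)$ for all convex $h$, they can be coupled so that $\mathbb E[Z\mid Z']=Z'$.*

## 3 PROBLEM FORMULATION OF QUANTIZED PERSONALIZED LEARNING

A *format* is a finite set $\mathcal C\subset\mathbb R$ with at least two elements. Let $I=[\min\mathcal C,\max\mathcal C]$ be its range, and let $\Delta$ be its largest gap between consecutive elements. This includes fixed-point and floating-point formats. Define
$$F_i(x)=\min_{\theta\in I^n}\Big\{f_i(\theta)+\frac\lambda2\|\theta-x\|^2\Big\},\qquad F=\operatorname{avg}_iF_i .$$
The nodes achieve *excess $t$* if they all output the same $\hat z\in\mathcal C^n$ and
$$F(\hat z)\le\min_{z\in\mathcal C^n}F(z)+nt. \tag{1}$$

**Operational Assumptions.**

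**Assumption 1.** *Each $f_i:I^n\to\mathbb R$ is continuous and $\mu$-strongly convex, with $\mu>0$.*

**Assumption 2.** *Node $i$ knows its own loss and all public parameters. Local computation is unrestricted.*

The bounded range corresponds to the dynamic range used for bit counting in Anonymous (2027). Throughout,
$$\kappa=1+\frac\lambda\mu,\qquad U=\frac{\lambda^2\Delta^2}{8(\lambda+\mu)},\qquad b=\frac{\lambda\Delta}{2(\lambda+\mu)}.$$

**General Couplings.** We study (1) as a case of a larger problem. Node $i$ holds a continuous convex function $g_i:I^n\to\mathbb R$. A public, possibly non-convex function $\Phi:I^N\to\mathbb R$ satisfies $|\Phi(x)-\Phi(y)|\le\Lambda\|x-y\|_\infty/|I|$. Each node outputs its own $\hat\theta_i\in I^n$, and excess $t$ means
$$J(\hat\Theta)\le\min J+t,\qquad J(\Theta)=\sum_ig_i(\theta_i)+\operatorname{avg}_j\Phi(\Theta_j). \tag{2}$$
Besides quantized references, this covers $\ell_0$-penalized references and coordinatewise Lipschitz non-convex personalization penalties.

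Let $\mathrm{Bits}_{\mathcal C}(t)$ and $\mathrm{Bits}_\Phi(t)$ be the least worst-case communication of a public-coin protocol that achieves (1), respectively (2), with probability at least $2/3$ on every input.

## 4 PERSONALIZED DECENTRALIZED FL WITH COORDINATE PRICES

We state the algorithm after rescaling to $I=[0,1]$ and $\Lambda=1$. Ties in public computations are broken by a common rule.

---

**Algorithm 1** Coordination by coordinate prices

**Input:** $\varepsilon\in(0,1]$. Set $M=\lceil4/\varepsilon\rceil$, $T=\lceil128N^2M/\varepsilon^2\rceil$ and $\eta=\sqrt{M/(2T)}$. Let $\mathcal M$ be the set of midpoints of $M$ equal subintervals of $I$. Initialize the public price tables $P_{ij}^1\in[0,1]^{\mathcal M}$ at zero.

**For** $r=1,\dots,T$:

1. Node $i$ finds $(\theta_i^r,c_i^r)$ minimizing $g_i(\theta)+\operatorname{avg}_jP^r_{ij}(c_j)$ over $\theta\in I^n$ and $c\in\mathcal M^n$ with $\|\theta-c\|_\infty\le1/(2M)$.
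2. It broadcasts $c_i^r$ and a number $\ell_i^r$ within $\varepsilon/(8N)$ of $g_i(\theta_i^r)-\min g_i$.
3. For each $j$, all nodes find $x_j^r\in\mathcal M^N$ minimizing $\Phi(x)-\sum_iP^r_{ij}(x_i)$.
4. They add $\eta$ to $P_{ij}^r(c_{ij}^r)$, subtract $\eta$ from $P_{ij}^r(x^r_{ij})$, and clip to $[0,1]$. This gives $P_{ij}^{r+1}$.

**Combination:** All nodes find probability vectors $w_1,\dots,w_N$ on $[T]$ minimizing
$$\sum_{i,r}w_{ir}\ell_i^r+\operatorname{avg}_j\Phi\Big(\big(\textstyle\sum_rw_{ir}c_{ij}^r\big)_{i\in[N]}\Big).$$

**Output:** Node $i$ outputs $\hat\theta_i=\sum_rw_{ir}\theta_i^r$. For problem (1), all nodes output the point of $\mathcal C^n$ nearest to $\operatorname{avg}_i\sum_rw_{ir}c_i^r$.

---

**Intuition behind Algorithm 1.** The prices make the histogram of each node's proposals, in each coordinate, agree with the histogram that the coupling prefers. They cannot tell which proposal of one node belongs with which proposal of another. The nodes can nevertheless mix their own proposals independently, and convexity ensures that this does not raise their expected private losses. The threshold is the cost of losing the correlation between nodes. Our lower bound shows that recovering any constant part of this cost is as hard as set disjointness on an exponentially large universe.

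**Comparison with the Literature.** The price updates are dual decomposition over local marginals (Komodakis et al., 2007), analyzed by online gradient ascent (Zinkevich, 2003). Bounds on duality gaps through non-convexity go back to Aubin & Ekeland (1976). What we add is that this relaxation, followed by the combination step, has the best worst-case guarantee among all subexponential protocols.

## 5 COMMUNICATION ANALYSIS

For $z\in\mathcal C$ put
$$\Phi_z(x)=\operatorname{avg}_i\Big[\frac\mu2x_i^2+\frac\lambda2(x_i-z)^2\Big],\qquad\Phi_{\mathcal C}=\min_{z\in\mathcal C}\Phi_z .$$
All these functions satisfy the Lipschitz condition with $\Lambda=|I|(\mu\max_{x\in I}|x|+\lambda|I|)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) Rounding the real minimizer of $F$ to the nearest point of $\mathcal C^n$ has excess at most $U$.*

*(b) With $g_i=(f_i-\frac\mu2\|\cdot\|^2)/(Nn)$ and $\Phi=\Phi_{\mathcal C}$, we have $\min J=\min_{\mathcal C^n}F/n$. Moreover, $\mathrm{Bits}_{\mathcal C}(t)\ge\mathrm{Bits}_{\Phi_{\mathcal C}}(t)$.*

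**Definition 1.** A *pattern* is a finitely supported random pair $(S,X)$, where $S$ is a label and $X\in I^N$. Write $m_i(S)=\mathbb E[X_i\mid S]$. A *mixing rule* is a finite array $\alpha_{ik}\ge0$ with $\sum_k\alpha_{ik}\le1$ for every $i$. Given $S$, draw $X_i^{(k)}$ from the conditional law of $X_i$, independently over both $i$ and $k$, and set
$$Y_i^\alpha=m_i(S)+\sum_k\alpha_{ik}\big(X_i^{(k)}-m_i(S)\big).$$
The *threshold* of $\Phi$ is
$$\Gamma(\Phi)=\sup_{(S,X)}\Big[\inf_\alpha\mathbb E\Phi(Y^\alpha)-\mathbb E\Phi(X)\Big].$$

This number is nonnegative and does not depend on $n$. It vanishes for convex $\Phi$, by Jensen's inequality with $\alpha=0$.

**Theorem 1 (Dichotomy for coordinatewise couplings).** *There are absolute constants $c,C>0$ such that, for problem (2) with unrestricted local computation and every $\varepsilon\in(0,1]$, the following hold.*

(a) **(Above the threshold)** *Algorithm 1 always achieves excess $\Gamma(\Phi)+\varepsilon\Lambda$, and*
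$$\mathrm{Bits}_\Phi\big(\Gamma(\Phi)+\varepsilon\Lambda\big)\le C\,n\,N^3\varepsilon^{-3}\log(N/\varepsilon).$$

(b) **(Below the threshold)** *If $\varepsilon\Lambda\le\Gamma(\Phi)$, then*
$$\mathrm{Bits}_\Phi\big(\Gamma(\Phi)-\varepsilon\Lambda\big)\ge\frac cN\exp\Big(\frac{\varepsilon^2n}{1024N^2}\Big)-C\,nN\log(N/\varepsilon).$$

**Theorem 2 (The quantization floor).** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be any format.*

(a) **(Dichotomy)** *Both conclusions of Theorem 1 hold for $\mathrm{Bits}_{\mathcal C}$, with threshold $\Gamma(\Phi_{\mathcal C})$.*

(b) **(Value)** *We have*
$$\Big(1-\frac1N\Big)U\le\Gamma(\Phi_{\mathcal C})\le\Big(1-\frac1{\max\{N,\kappa\}}\Big)U.$$
*If $\kappa\le N$ or $|\mathcal C|=2$, then $\Gamma(\Phi_{\mathcal C})=(1-1/N)U$.*

**Theorem 3 (Exponent just below the floor).** *Let Assumptions 1 and 2 hold. Fix $\lambda$, $\mu$ and a uniform format $\mathcal C=\Delta\mathbb Z\cap I$. Let $n\to\infty$, with $\gamma$ and $N$ depending on $n$ so that*
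$$\gamma\to0,\qquad N\gamma\to\infty,\qquad\frac{\gamma^2n}{\ln(nN)}\to\infty .$$
*Then*
$$\ln\mathrm{Bits}_{\mathcal C}\big((1-\gamma)U\big)=\Big(\frac18+o(1)\Big)\gamma^2n .$$

**Novelty of the Analysis.** Turning the gap of a relaxation into matching hardness is a known principle. It appears in constraint satisfaction (Raghavendra, 2008), submodular optimization (Vondrák, 2013; Dobzinski & Vondrák, 2013) and streaming (Fei et al., 2025). Random embeddings of multiparty disjointness appear in Nisan (2002). In our setting, convexity forces each node to admit the whole convex hull of its embedded points. Mixing rules describe exactly what these hulls allow, so the two bounds meet. We evaluate the threshold by a scalar martingale coupling.

The protocol for Theorem 3 follows the centerpoint approach to integer optimization (Basu & Oertel, 2017). Its new ingredient is Lemma 1, which trades the depth of a query point against its distance from the grid. Its use of weakly correlated signs is related to oracle algorithms for the diameter of a convex body (Brieden et al., 2001; Khot & Naor, 2008).

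**Comparison of Guarantees.** The lower bounds of Tsitsiklis & Luo (1987), Arjevani & Shamir (2015) and Hanzely et al. (2020) concern real-valued solutions, for which polynomial communication suffices. Exponential lower bounds for integer convex optimization are known in oracle models (Basu et al., 2023). Those do not apply to nodes that know their whole loss. Indeed, a single such node solves (1) without communicating, which is consistent with the factor $1-1/N$.

**Remark 1.** The condition $\kappa\le N$ is nearly sharp. If $\kappa>N+1$ and $\mathcal C$ is a sufficiently wide uniform grid centered at zero, then $\Gamma(\Phi_{\mathcal C})>(1-1/N)U$ (Appendix A.4).

**Remark 2.** The obstruction is already present for small inputs. For every $m$ below the exponential in Theorem 1(b) minus one, the proof gives losses described by at most $m+1$ vectors that require $\Omega(m/N)-\mathcal O(nN\log(N/\varepsilon))$ bits.

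**Trade-off between model quality and communication cost.** For a fixed network, no subexponential form of quantization-aware training improves the worst-case guarantee of final rounding by more than the factor $1-1/N$. In the regime of Theorem 3, a budget of $B$ bits removes a fraction $(1+o(1))\sqrt{8\ln B/n}$ of the floor.

## 6 CONCLUSION

**Conclusion.** For private convex losses with a coordinatewise Lipschitz coupling on a bounded range, communication jumps from at most linear to exponential at one value of the excess loss. For quantized Moreau-envelope personalization with $N\ge\kappa$, that value is $(1-1/N)\lambda^2\Delta^2/(8(\lambda+\mu))$ per coordinate.

**Limitations.** Our protocols are not computationally efficient: Step 1 of Algorithm 1 is itself a non-convex problem. The lower bounds are worst-case and do not exclude better results for structured losses such as quadratics. For $\kappa>N$ and $|\mathcal C|>2$, we characterize the threshold variationally but give no closed form. The exact exponent is proved only in the regime of Theorem 3. We report no experiments.

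## A THEORY

### A.1 Proof of Proposition 1

(a) The function $F$ is $\lambda$-smooth and $\mu_F$-strongly convex, where $\mu_F=\lambda\mu/(\lambda+\mu)$. Its minimizer $x^*$ is the average of the local proximal points, so $x^*\in I^n$. Let $d$ be the distance from $x^*$ to $\mathcal C^n$. Then $d^2\le n\Delta^2/4$. The nearest point has value at most $F(x^*)+\lambda d^2/2$, while every point of $\mathcal C^n$ has value at least $F(x^*)+\mu_Fd^2/2$. The difference is at most $(\lambda-\mu_F)n\Delta^2/8=nU$.

(b) By definition,
$$F(z)/n=\min_\Theta\Big[\sum_ig_i(\theta_i)+\operatorname{avg}_j\Phi_{z_j}(\Theta_j)\Big]. \tag{3}$$
Minimizing over $z\in\mathcal C^n$ gives the first claim. Every continuous convex $g_i$ arises from an admissible $f_i$. Given $\hat z$, each node can compute its row of the minimizer in (3) without communication, and the resulting matrix has $J\le F(\hat z)/n$. ∎

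### A.2 Proof of Theorem 1

Rescale to $I=[0,1]$ and $\Lambda=1$. Any two values of $\Phi$ then differ by at most 1.

#### A.2.1 Upper bound

Prices lie in $[0,1]$, so $g_i(\theta_i^r)-\min g_i\in[0,1]$. Each of the $NT$ broadcasts therefore has $\mathcal O(n\log(N/\varepsilon))$ bits. This gives the stated cost.

*Step 1: the prices nearly match the histograms.* Let $\Theta^*$ minimize $J$, and let $c^*$ be its entrywise rounding to $\mathcal M$. Compare the minimizers in Steps 1 and 3 of the algorithm with $(\theta_i^*,c_i^*)$ and with the columns of $c^*$. The prices of $c^*$ cancel, so for every $r$,
$$\sum_ig_i(\theta_i^r)+\operatorname{avg}_j\Big[\Phi(x_j^r)+\sum_i\big(P_{ij}^r(c_{ij}^r)-P_{ij}^r(x_{ij}^r)\big)\Big]\le\min J+\frac\varepsilon8. \tag{4}$$

Let $\delta_{ij}$ be the total variation distance between the laws of $c_{ij}^r$ and $x_{ij}^r$ for uniform $r$. Equivalently,
$$\delta_{ij}=\max_{P\in[0,1]^{\mathcal M}}\operatorname{avg}_r\big[P(c_{ij}^r)-P(x_{ij}^r)\big].$$
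The price update is projected online gradient ascent on a set of squared diameter $M$, with squared gradient norms at most 2. Its regret is at most $M/(2\eta)+\eta T=\sqrt{2MT}$. Hence
$$\operatorname{avg}_r\big[P_{ij}^r(c_{ij}^r)-P_{ij}^r(x_{ij}^r)\big]\ge\delta_{ij}-\frac{\varepsilon}{8N}. \tag{5}$$

*Step 2: the transcript defines a pattern.* Let $S$ be uniform on $[n]$. Given $S=j$, start from $x_j^r$ with $r$ uniform. Modify its $i$th entry by a maximal coupling so that this entry has the law of $c_{ij}^r$. Do this for every $i$, and call the result $X$. The vector changes with probability at most $\sum_i\delta_{ij}$. By (4) and (5),
$$\sum_i\operatorname{avg}_rg_i(\theta_i^r)+\mathbb E\Phi(X)\le\min J+\frac\varepsilon4. \tag{6}$$

*Step 3: mixing rules are available to the nodes.* Define
$$\hat J(w)=\sum_{i,r}w_{ir}g_i(\theta_i^r)+\operatorname{avg}_j\Phi\Big(\big(\textstyle\sum_rw_{ir}c_{ij}^r\big)_i\Big).$$
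Fix a mixing rule $\alpha$, and draw independent uniform indices $r_{ik}\in[T]$. Let $w_i$ put mass $\alpha_{ik}$ at $r_{ik}$ and spread its remaining mass uniformly. Then $\mathbb Ew_i$ is uniform, and the second term of $\hat J(w)$ has expectation $\mathbb E\Phi(Y^\alpha)$. Taking the infimum over $\alpha$ and using (6) gives
$$\min_w\hat J(w)\le\min J+\Gamma(\Phi)+\frac\varepsilon4 .$$

Up to an additive constant, the objective in the combination step is within $\varepsilon/8$ of $\hat J$. The selected weights are therefore $\varepsilon/4$-optimal for $\hat J$. Convexity of the $g_i$ and the Lipschitz condition give $J(\hat\Theta)\le\hat J(w)+\varepsilon/8$. The total excess is less than $\Gamma(\Phi)+\varepsilon$. ∎

#### A.2.2 Lower bound

Choose a pattern for which $v_0=\inf_\alpha\mathbb E\Phi(Y^\alpha)$ and $v_1=\mathbb E\Phi(X)$ satisfy $v_0-v_1\ge\Gamma(\Phi)-\varepsilon/4$. Let $m\ge1$ satisfy
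$$\ln(m+1)\le\frac{\varepsilon^2n}{1024N^2}.$$
If no such $m$ exists, the claimed bound is trivial.

*Step 1: a random family of models.* Independently for each $j$, draw a label $S_j$ and then $m$ independent vectors $X_j^1,\dots,X_j^m\in I^N$ from the law of $X$ given $S=S_j$. Define vectors in $I^n$ by
$$\xi_i^0=(m_i(S_j))_j,\qquad\xi_i^k=(X^k_{ij})_j\quad(k\in[m]).$$
For a mixing rule indexed by $k\in[m]$, let $\Theta(\alpha)$ have rows $\xi_i^0+\sum_k\alpha_{ik}(\xi_i^k-\xi_i^0)$. Its columns are i.i.d. Put
$$V(\alpha)=\operatorname{avg}_j\Phi(\Theta_j(\alpha)),\qquad D^\pm=\sup_\alpha\pm\big(V(\alpha)-\mathbb EV(\alpha)\big).$$

Extend $\Phi$ to $\mathbb R^N$ by clipping. Symmetrization, Fact 2 and the sub-Gaussian maximal inequality give
$$\mathbb ED^\pm\le\frac{2\sqrt2}{n}\sum_i\mathbb E\max_{0\le k\le m}\sum_j\epsilon_{ij}\xi_{ij}^k\le4N\sqrt{\frac{\ln(m+1)}n}\le\frac\varepsilon8 .$$
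Fix a realization with $D^++D^-\le\varepsilon/4$ and make it public. Let $v=v_1+D^+$.

*Step 2: the reduction.* Given an instance of Fact 1, node $i$ sets
$$K_i=\operatorname{conv}\big(\{\xi_i^0\}\cup\{\xi_i^k:k\in A_i\}\big),\qquad g_i(\theta)=\frac1n\min_{\theta'\in K_i}\|\theta-\theta'\|_1 .$$
This function is convex and continuous. Replacing each row of $\Theta$ by a nearest point of $K_i$ does not increase $J$, by the Lipschitz condition. So $\min J$ is the minimum of $V(\alpha)$ over rules whose $i$th row is supported on $A_i$.

If the sets share an element $k$, take $\alpha_{ik}=1$ for all $i$. The columns then have the law of $X$, so $\min J\le v$.

If the sets are pairwise disjoint, different nodes use different indices $k$. The columns then have the law of $Y^\alpha$ in Definition 1. Therefore
$$\min J\ge v_0-D^-\ge v+\Gamma(\Phi)-\frac\varepsilon2 .$$

In the first case, a successful protocol outputs a point with $J\le v+\Gamma(\Phi)-\varepsilon$. The nodes can evaluate $J$ at their output to accuracy $\varepsilon/8$ by broadcasting rounded rows and rounded values of $g_i$. This takes $\mathcal O(nN\log(N/\varepsilon))$ bits and distinguishes the two cases. Fact 1, with the largest allowed $m$, completes the proof. ∎

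### A.3 Proof of Theorem 2

**Part (a).** The lower bound follows from Theorem 1(b) and Proposition 1(b). For the upper bound, $\hat z_j$ attains the minimum defining $\Phi_{\mathcal C}$ at the column $(\sum_rw_{ir}c_{ij}^r)_i$. By (3), convexity, and the Lipschitz condition for $\Phi_{\hat z_j}$, we have $F(\hat z)/n\le\hat J(w)+\varepsilon\Lambda/8$. The rest is as in A.2.1.

**Part (b), lower bound.** Let $h$ be the midpoint of a largest gap of $\mathcal C$. Suppose $x_i=h+by_i$ with $|y_i|\le1$. The best $z$ is one of $h\pm\Delta/2$. Since $(\lambda+\mu)b^2/2=U$ and $\lambda\Delta b/2=2U$, expanding the squares gives
$$\Phi_{\mathcal C}(x)=A(\bar x)+U\big(\operatorname{avg}_iy_i^2-2|\bar y|\big), \tag{7}$$
where $A$ is affine.

Use the pattern with a constant label and $X_i=h+b\sigma$ for all $i$, where $\sigma$ is one uniform sign. Its value is $A(h)-U$. Under a mixing rule the $y_i$ are independent and centered. With $V=\operatorname{avg}_i\mathbb Ey_i^2$ we have $\mathbb E|\bar y|\le\sqrt{V/N}$, so
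$$\mathbb E\Phi_{\mathcal C}(Y^\alpha)\ge A(h)+U\big(V-2\sqrt{V/N}\big)\ge A(h)-\frac UN. \tag{8}$$
Thus $\Gamma(\Phi_{\mathcal C})\ge(1-1/N)U$.

**Part (b), upper bound.** Fix a pattern and a number $0\le p\le1/N$. Choose a random mixing rule as follows. For each $i$, with probability $p$, node $i$ uses one full sample and all other nodes use their means. With the remaining probability, all nodes use their means. This choice does not depend on $S$, so it suffices to bound its expected loss conditionally on $S$.

Let $\zeta_i=X_i-m_i$, and let $Z\in\mathcal C$ attain $\Phi_{\mathcal C}(X)$. Let $Z'$ have mean $\mathbb EZ$ and be supported on two consecutive elements of $\mathcal C$ that enclose this mean. For any convex function, the line through its values at those two elements lies below it on all of $\mathcal C$. Fact 3 therefore gives a coupling with $\mathbb E[Z\mid Z']=Z'$. Put
$$v=\operatorname{Var}Z'\le\frac{\Delta^2}4,\qquad w=\mathbb E(Z-Z')^2 .$$
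Then $\operatorname{Var}Z=v+w$ and $\operatorname{Var}(Z-pZ')=(1-p)^2v+w$.

Let $q=\operatorname{avg}_i[\frac\mu2m_i^2+\frac\lambda2(m_i-\mathbb EZ)^2]$. Expanding around the means,
$$\mathbb E\Phi_{\mathcal C}(X)=q+\operatorname{avg}_i\mathbb E\Big[\frac{\lambda+\mu}2\zeta_i^2-\lambda\zeta_iZ\Big]+\frac\lambda2(v+w).$$
At most one entry of $Y$ is random, so we may realize that entry as $X_i$ itself. Using $\Phi_{\mathcal C}(Y)\le\Phi_{Z'}(Y)$ and averaging over the rule,
$$\mathbb E\Phi_{\mathcal C}(Y)\le q+p\operatorname{avg}_i\mathbb E\Big[\frac{\lambda+\mu}2\zeta_i^2-\lambda\zeta_iZ'\Big]+\frac\lambda2v .$$
Subtract, and complete the square in the centered variables $\zeta_i$:
$$\begin{aligned}\mathbb E\Phi_{\mathcal C}(Y)-\mathbb E\Phi_{\mathcal C}(X)&\le\frac{\lambda^2\operatorname{Var}(Z-pZ')}{2(1-p)(\lambda+\mu)}-\frac{\lambda w}2\\&=(1-p)\frac{\lambda^2v}{2(\lambda+\mu)}+\frac{\lambda w}2\Big(\frac{\lambda}{(1-p)(\lambda+\mu)}-1\Big).\end{aligned}$$

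The first term is at most $(1-p)U$. The second is nonpositive when $p\le1/\kappa$. Taking $p=1/\max\{N,\kappa\}$ proves the bound. If $|\mathcal C|=2$, we can take $Z'=Z$. Then $w=0$, and $p=1/N$ is allowed. ∎

### A.4 Proof of Remark 1

Add a second label, of probability $\delta$, to the pattern used in (8). Under this label let $X_i=\sigma L$ for all $i$, where $\pm L\in\mathcal C$. Choose $\delta$ so that $\delta\mu L^2/2=WU$, for a fixed $W>0$.

Put $s=1+(1-1/N)(\kappa-1)$ and $V=\operatorname{avg}_i\sum_k\alpha_{ik}^2$. Under the second label, $\Phi_{\mathcal C}(X)=\mu L^2/2$. Since $\Phi_{\mathcal C}(x)\ge\frac{\lambda+\mu}2\operatorname{avg}_ix_i^2-\frac\lambda2\bar x^2$, we also have $\mathbb E\Phi_{\mathcal C}(Y^\alpha)\ge\mu sL^2V/2$ under this label. Together with (8), this gives
$$\frac{\Gamma(\Phi_{\mathcal C})}U\ge\min_{V\ge0}\Big[(1-\delta)\big(1+V-2\sqrt{V/N}\big)+W(sV-1)\Big].$$
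As $L\to\infty$, the right side tends to $1-W-1/(N(1+sW))$. This exceeds $1-1/N$ for small $W$ whenever $s>N$, that is, whenever $\kappa>N+1$. ∎

### A.5 Proof of Theorem 3

Constants in this subsection may depend on $\lambda$, $\mu$ and $\mathcal C$, but not on $n$ or $N$.

#### A.5.1 Lower bound

Define $a>0$ by $(\sqrt{2a}+\sqrt{10/N})^2=\gamma-\gamma^2$. Then $a=(1-o(1))\gamma/2$. Let $m=\lfloor e^{a^2n/2}\rfloor$. We claim that there are $\sigma^1,\dots,\sigma^m\in\{\pm1\}^n$ such that
$$\frac{\langle\sigma^k,\sigma^l\rangle}n\ge-2a\quad(k\ne l),\qquad\sum_k\Big(\frac{\langle s,\sigma^k\rangle}n-a\Big)_+^2\le10\quad\text{for all }s\in\{\pm1\}^n. \tag{9}$$

Choose the vectors independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $\binom m2e^{-2a^2n}<1/2$. For fixed $s$, the variable $Z=(\langle s,\sigma^k\rangle/n-a)_+$ satisfies $\Pr(Z>t)\le e^{-a^2n/2}e^{-t^2n/2}$ for $t\ge0$. Integration gives $\mathbb Ee^{nZ^2/4}\le1+e^{-a^2n/2}$. The second property therefore fails with probability at most $2^ne^{1-10n/4}<1/2$. This proves the claim.

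Repeat the reduction of A.2.2 with
$$K_i=h\mathbf 1+b\operatorname{conv}\big(\{0\}\cup\{\sigma^k:k\in A_i\}\big).$$
Add affine terms to the $g_i$ that cancel $A$ in (7), and scale the distance penalties by the Lipschitz constant of $\Phi_{\mathcal C}-A$. If the sets intersect, then $\min J\le-U$.

Suppose the sets are pairwise disjoint. Write $y_i=\sum_{k\in A_i}\alpha_{ik}\sigma^k$, and let $s$ be the sign vector of $\bar y$. Put
$$r_i=\frac{\|y_i\|}{\sqrt n},\qquad e_i^2=\sum_{k\in A_i}\Big(\frac{\langle s,\sigma^k\rangle}n-a\Big)_+^2 .$$
By (9), $\sum_ie_i^2\le10$ and $\|\alpha_i\|_2\le r_i+\sqrt{2a}$. Cauchy–Schwarz gives $\langle s,y_i\rangle/n\le a+e_i\|\alpha_i\|_2$, so
$$\frac{2\langle s,y_i\rangle}n-r_i^2\le(\sqrt{2a}+e_i)^2 .$$
Averaging over $i$ and using (7),
$$\min J\ge-\big(\sqrt{2a}+\sqrt{10/N}\big)^2U=-(\gamma-\gamma^2)U .$$

In the intersecting case, an output with excess $(1-\gamma)U$ has $J\le-\gamma U$. Evaluating $J$ to accuracy $\gamma^2U/3$ separates the two cases and costs $\operatorname{poly}(nN)$ bits. By Fact 1 and Proposition 1(b),
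$$\mathrm{Bits}_{\mathcal C}\big((1-\gamma)U\big)\ge\Omega(m/N)-\operatorname{poly}(nN)=\exp\big((1/8-o(1))\gamma^2n\big).$$

#### A.5.2 Supporting lemma

Let $\mathcal H=\Delta(\mathbb Z+\frac12)$, and define
$$\psi(t)=U\Big(1-\frac{\operatorname{dist}(t,\mathcal H)}b\Big)_+^2,\qquad\Psi(\Theta)=\operatorname{avg}_j\psi(\bar\theta_j)\in[0,U].$$

We first note that $J-\Psi$ is convex. We have
$$\Phi_{\mathcal C}(x)=\frac{\lambda+\mu}2\operatorname{avg}_i(x_i-\bar x)^2+\varphi(\bar x),\qquad\varphi(t)=\frac\mu2t^2+\frac\lambda2\operatorname{dist}(t,\Delta\mathbb Z)^2 .$$
On the cell centered at $h\in\mathcal H$, the function $\varphi-\psi$ is an affine function plus $U(|t-h|/b-1)_+^2$. It is also continuously differentiable at the cell boundaries, because $b<\Delta/2$. Hence $\varphi-\psi$ is convex, and so is $J-\Psi$.

**Lemma 1 (Approximate grid centerpoints).** *Let $\pi$ be a finitely supported distribution on matrices satisfying $\Psi\le sU$. For all sufficiently small $a>0$ and all $\delta\in(0,1)$, there is a distribution $\pi'$ on the same support such that*
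$$\Psi(\mathbb E_{\pi'}\Theta)\le U\big(1-2a(1-\sqrt s)+\mathcal O(a^{3/2})+2\sqrt\delta\big)$$
*and $\pi'(B)\le K\pi(B)+\sqrt\delta$ for every set $B$, where*
$$K=\delta^{-1}\exp\Big(\frac{a^2n}2+\frac{a^3n}3+a\sqrt{2n\ln(1/\delta)}\Big).$$

*Proof.* Draw $\Theta\sim\pi$. Let $h_j\in\mathcal H$ be nearest to $\mathbb E\bar\theta_j$. Put $d_j=\bar\theta_j-h_j$, and let $\sigma_j\in\{\pm1\}$ be its sign. Given $\Theta$, draw independent signs $\omega_j$ with means $a\sigma_j$. Draw $t$ independently and uniformly from $[1-\sqrt a,1]$. We will take
$$\pi'=t\,\pi(\cdot\mid\omega)+(1-t)\pi$$
for suitable $\omega$ and $t$.

Let $r_j=t\,\mathbb E[d_j\mid\omega]+(1-t)\mathbb Ed_j$ and $\chi(r)=1-(1-\operatorname{dist}(r,\Delta\mathbb Z)/b)_+^2$. Then
$$\Psi(\mathbb E_{\pi'}\Theta)=U\big(1-\operatorname{avg}_j\chi(r_j)\big),\qquad\chi(r)\ge\min\{1,\operatorname{dist}(r,\Delta\mathbb Z)/b\}.$$

*Step 1: gain in one coordinate.* Put $D_j=\min\{1,|d_j|/b\}$. We show that
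$$\mathbb E[\chi(r_j)\mid\omega_{-j}]\ge2a\,\mathbb E[D_j\mid\omega_{-j}]-\mathcal O(a^{3/2}). \tag{10}$$
Condition on $\omega_{-j}$. Each value of $\omega_j$ has probability at least $(1-a)/2\ge1/3$. Also $|\mathbb Ed_j|\le\Delta/2$ for the unconditional mean.

Suppose first that $|\mathbb E[d_j\mid\omega]|\ge3\Delta/4$ for one value of $\omega_j$. For that value, $r_j$ is uniform on an interval of length at least $\sqrt a\Delta/4$. At least half of such an interval is at distance $\sqrt a\Delta/64$ or more from $\Delta\mathbb Z$. The left side of (10) is then at least $\sqrt a/192$, which exceeds $2a$ for small $a$.

Otherwise $|r_j|<3\Delta/4$ always, so $\operatorname{dist}(r_j,\Delta\mathbb Z)\ge\min\{|r_j|,b/2\}$. Fix $t$. If $|r_j|\ge6ab$ for one value of $\omega_j$, the expected value of $\chi(r_j)$ is at least $2a$. If not, then $\chi(r_j)\ge2|r_j|/b-36a^2$ for both values. Moreover,
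$$\mathbb E\big[|r_j|\,\big|\,\omega_{-j},t\big]\ge\mathbb E[\omega_jr_j\mid\omega_{-j},t]\ge t\,a\,\mathbb E\big[|d_j|\,\big|\,\omega_{-j}\big]-\frac{a^{3/2}\Delta}2 .$$
The last step uses $\mathbb E[\omega_j\mid\Theta,\omega_{-j}]=a\sigma_j$. This proves (10).

Since $D_j\ge1-\sqrt{\psi(\bar\theta_j)/U}$, Jensen's inequality and (10) give
$$\mathbb E\operatorname{avg}_j\chi(r_j)\ge2a(1-\sqrt s)-\mathcal O(a^{3/2}). \tag{11}$$

*Step 2: the density.* We have $2^n\Pr(\omega\mid\Theta)=\prod_j(1+a\omega_j\sigma_j)$. By Hoeffding's inequality and $\ln(1+x)\le x-x^2/2+x^3/3$, this product exceeds $\delta K$ with probability at most $\delta$. The event $2^n\Pr(\omega)<\delta$ also has probability at most $\delta$. Thus $\pi(\Theta\mid\omega)>K\pi(\Theta)$ with probability at most $2\delta$.

Call $\omega$ *good* if such matrices $\Theta$ have posterior mass at most $\sqrt\delta$. By Markov's inequality, $\omega$ is good with probability at least $1-2\sqrt\delta$. Every good $\omega$ gives the required bound on $\pi'(B)$. Because $0\le\chi\le1$, discarding the other values of $\omega$ loses at most $2\sqrt\delta$ in (11). If the remaining lower bound is positive, some good $\omega$ and some $t$ attain it. If it is not positive, $\pi'=\pi$ suffices. ∎

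#### A.5.3 Completing the proof of Theorem 3

First replace each $g_i$ by
$$\theta\mapsto\min_{\theta'\in I^n}\Big[g_i(\theta')+\frac{\Lambda}{|I|\,n}\|\theta-\theta'\|_1\Big].$$
The new function is convex, and (3) is unchanged by the Lipschitz condition on the $\Phi_z$. The convex function $G=J-\Psi$ now has, at every point, a subgradient with entries $\mathcal O(1/n)$.

Take a grid in $I^{N\times n}$ of spacing at most $1/(nN)$, with $\exp(\mathcal O(nN\ln(nN)))$ points. It contains a point $\Theta^\circ$ with $J(\Theta^\circ)\le\min J+\mathcal O(1/n)$. Split the grid into a *low* list, where $\Psi\le2\gamma U$, and a *high* list containing the rest. Set
$$a=\frac{(1+\gamma^{1/4})\gamma}2,\qquad\delta=(nN)^{-4}.$$

For each list, repeat the following steps until the list is empty.

1. Let $\pi$ be uniform on the list. For the low list, take $\pi'$ from Lemma 1. For the high list, take $\pi'=\pi$. All nodes compute the same query $Q=\mathbb E_{\pi'}\Theta$.
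2. The nodes broadcast rounded subgradients and rounded values of $g_i-\min g_i$ at their rows of $Q$. This reveals $J(Q)$, up to a fixed additive constant, with error $\mathcal O(1/n)$. It also reveals a matrix $H$ within $1/(n^2N)$ entrywise of a subgradient of $G$ at $Q$.
3. Delete every $\Theta$ in the list with $\langle H,\Theta-Q\rangle\ge-1/n$.

Finally, select the query with the least reported value, and round its average row to $\mathcal C^n$.

*Communication.* Under $\pi'$, the variable $\langle H,\Theta-Q\rangle$ has mean zero and is at most $\mathcal O(N)$. The deleted set therefore has $\pi'$-mass $\Omega(1/(nN))$. By Lemma 1, it has $\pi$-mass $\Omega(1/(nNK))$. So there are at most $K\operatorname{poly}(nN)$ iterations, and each uses $\operatorname{poly}(nN)$ bits. Under the hypotheses of the theorem,
$$\ln\big(K\operatorname{poly}(nN)\big)=(1+o(1))\frac{a^2n}2=\Big(\frac18+o(1)\Big)\gamma^2n .$$

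*Accuracy.* Let $Q$ be the query that deletes $\Theta^\circ$. Convexity gives $G(Q)\le G(\Theta^\circ)+\mathcal O(1/n)$, and hence
$$J(Q)\le\min J+\Psi(Q)-\Psi(\Theta^\circ)+\mathcal O(1/n).$$
If $\Theta^\circ$ is in the high list, then $\Psi(Q)-\Psi(\Theta^\circ)\le(1-2\gamma)U$. If it is in the low list, Lemma 1 gives
$$\Psi(Q)-\Psi(\Theta^\circ)\le\big(1-\gamma-\gamma^{5/4}+\mathcal O(\gamma^{3/2})\big)U .$$
Since $1/n=o(\gamma^2)$, in both cases the selected query has $J\le\min J+(1-\gamma)U$ for large $n$. By (3), its rounding $\hat z$ satisfies (1) with $t=(1-\gamma)U$. Together with A.5.1, this proves the theorem. ∎
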